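# From second-order to global optimality for tensors with fixed tensor-train rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tensor train (TT) format stores tensors of high order compactly, and many computations in that format amount to minimizing a cost over the manifold of tensors with fixed TT rank. Second-order Riemannian methods locate critical points on that manifold accurately. However, they do not say whether the result is globally optimal, and the general problem is NP-hard. In this paper, we show that the curvature term of the Riemannian Hessian marks a sharp frontier of tractability. To each point we attach $d-1$ ratios of singular values, and we determine the largest norm $w$ that the curvature term can have given these ratios. If $w<1$ at a critical point of a 1-strongly convex cost, then that point is the unique global minimizer, and a new convex relaxation is exact. The minimizer can then be computed, with no initial guess, in time polynomial in the order, size, rank, condition number, $1/(1-w)$ and inverse accuracy. Conversely, for every order $d\ge3$ and all positive ratios with $w>1$, best TT approximation is NP-hard. The proof also gives optimal curvature bounds for the manifold, which do not grow with the order.

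## 1 Introduction

A tensor of order $d$ and size $n_1\times\cdots\times n_d$ usually has too many entries to store. When it is the unknown of an optimization problem, a common remedy is to search only within

$$\mathcal M_{\mathbf r}=\{X:\operatorname{rank}_{\rm TT}(X)=\mathbf r\}\qquad\text{or}\qquad\mathcal M_{\le\mathbf r}=\{X:\operatorname{rank}_{\rm TT}(X)\le\mathbf r\}.$$

For matrices, the basic problem of this kind is settled by the Eckart–Young theorem. A critical point $X$ of $\|T-X\|^2$ is the unique best approximation of $T$ exactly when the largest singular value it discards is below the smallest one it keeps. The same condition says that the Riemannian Hessian at $X$ is positive definite.

For $d\ge3$, best approximation is NP-hard already at rank one [13]. The TT-SVD comes within a factor $\sqrt{d-1}$ of the optimal error [18]; see [3, §6.1] for the question of improving that factor. To do better, or to handle other costs, one runs a local method. Psenka and Boumal [21] made second-order methods available for this purpose by computing the Riemannian Hessian on $\mathcal M_{\mathbf r}$. Their main task was its curvature term, the Weingarten map.

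We ask what this second-order geometry says about the global problem. The single ratio of the Eckart–Young theorem becomes a vector $\gamma=(\gamma_1,\dots,\gamma_{d-1})$, and a scalar recursion turns it into a number $w(\gamma)$. We prove four statements.

- The number $w(\gamma)$ is the sharp bound on the Weingarten map, and the bound extends from infinitesimal displacements to all of $\mathcal M_{\le\mathbf r}$ (Theorem 1).
- If $w(\gamma)<1$, a critical point of a 1-strongly convex cost is globally optimal, and it solves a convex relaxation (Theorem 2).
- This relaxation has exponential size in $d$, yet the minimizer can be extracted from it in polynomial time (Theorem 3).
- For every positive $\gamma$ with $w(\gamma)>1$, the problem is NP-hard (Theorem 5).

For $d=3$, the frontier between polynomial time and NP-hardness is thus the parabola $\gamma_1+\gamma_2^2=1$.

Curvature bounds for $\mathcal M_{\mathbf r}$ appear in [17, 9, 4], with constants that grow like $d$ or $\sqrt d$. At rank one, the sharp constant and the reach were studied in [15, 8]. Also at rank one, Bakshi et al. [5] turn a local-to-global principle into a polynomial-time algorithm for learning product states of fidelity above $5/6$. For higher ranks, Cedillo Vayson de Pradenne and Cotler [10] approximate arbitrary targets in polynomial time when the rank, mode size and accuracy are fixed. Our algorithm needs a gap, but it is polynomial in all three, and it handles general strongly convex costs.

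On the convex side, sums of nuclear norms [14] replace the rank constraint by a penalty, which changes the minimizer. Semidefinite relaxations of rank-one approximation are exact for small enough noise [11]. For $d=2$, our relaxation is the known one of [12, 6], built on the convex hull of rank-$r$ projectors [19]. We are not aware of an earlier exact relaxation for general TT ranks, nor of a sharp complexity threshold.

## 2 Tensor train format

Let $\mathcal H_k=\mathbb R^{n_1}\otimes\cdots\otimes\mathbb R^{n_k}$. The flattening $Z^{<k>}$ of $Z\in\mathcal H_d$ is the matrix whose rows are indexed by the first $k$ modes. The TT rank of $Z$ lists the ranks of $Z^{<1>},\dots,Z^{<d-1>}$. We write $n=\max n_k$ and $r=\max r_k$, and $\|\cdot\|$ is the Frobenius norm.

An operator on some of the modes acts on larger tensors as the identity on the other modes. Operator inequalities are understood after this extension. The trace and rank of an operator on $\mathcal H_k$ are always taken in $\mathcal H_k$.

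Given a tensor $X$, let $L_k$ and $R_k$ be the orthogonal projectors onto the column and row spaces of $X^{<k>}$. Thus $L_k$ acts on modes $1,\dots,k$ and $R_k$ on modes $k+1,\dots,d$. With $L_0=R_d=I$, they are nested:

$$L_0\succeq L_1\succeq\dots\succeq L_{d-1},\qquad R_1\preceq R_2\preceq\dots\preceq R_d .$$

We use the following properties of the TT-SVD [18]. Given $Z$ and target ranks $\mathbf s$, it returns $Y\in\mathcal M_{\le\mathbf s}$ with

$$\|Y\|\le\|Z\|,\qquad\|Z-Y\|^2\le\sum_{k=1}^{d-1}\ \min_{\operatorname{rank}M\le s_k}\|Z^{<k>}-M\|^2. \tag{1}$$

If $Z$ is given by TT cores, this takes time polynomial in their size.

## 3 Normal space and gap ratios

The set $\mathcal M_{\mathbf r}$ is an embedded submanifold of $\mathcal H_d$. In our notation, the tangent projector at $X\in\mathcal M_{\mathbf r}$ is $\mathcal P_X=\sum_{k<d}(L_{k-1}-L_k)R_k+L_{d-1}$ [21, §3]. Summation by parts splits the normal component of any tensor $Z$ into orthogonal pieces:

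$$N:=Z-\mathcal P_XZ=\sum_{k=1}^{d-1}N_k,\qquad N_k=(I-L_k)(R_{k+1}-R_k)Z. \tag{2}$$

Let $\sigma_k$ be the smallest positive singular value of $X^{<k>}$, and let $\sigma=\min_k\sigma_k$. The *gap ratios* of $Z$ at $X$ are

$$\gamma_k=\frac{\|N_k^{<k>}\|_{\rm op}}{\sigma_k},\qquad k=1,\dots,d-1 .$$

We define $w(\gamma)=w_{d-1}$ through

$$w_0=0,\qquad w_k(w_k-w_{k-1})=\gamma_k^2,\qquad w_k\ge w_{k-1}. \tag{3}$$

The function $w$ is continuous, positively homogeneous and nondecreasing in each argument. If $d=2$ and $X$ is a truncated SVD of $T$, then $Z=T-X$ gives $w=\sigma_{r+1}(T)/\sigma_r(T)$.

**A refinement for weakly correlated modes.** Our positive results hold with a smaller quantity than $w$. Let $G_j=X^{<j>}(X^{<j>})^\top$. For $j\le k$, let $c_{jk}$ be the least constant such that the partial trace of $L_k$ over modes $j+1,\dots,k$ is $\preceq c_{jk}G_j$. With $\lambda_k=\|N_k^{<k>}\|_{\rm op}^2$, set

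$$\rho_X(Z)=\inf_{0=u_0<u_1\le\dots\le u_{d-1}}\ \max_{1\le j\le d}\Big(u_{j-1}+\sum_{k=j}^{d-1}\frac{c_{jk}\lambda_k}{u_k}\Big). \tag{4}$$

The numbers $\sigma_k,\lambda_k,c_{jk}$ are computable in polynomial time from TT cores of $X$ and $Z$. We show in Appendix A that

$$\rho_X(Z)\le w(\gamma)\le\sqrt{\tfrac{2(d-1)}d}\,\|\gamma\|_2\le\sqrt{\tfrac{2(d-1)}d}\,\frac{\|N\|}{\sigma}. \tag{5}$$

If all left singular vectors of $X^{<k>}$ had the same marginal on the first $j$ modes, then $c_{jk}$ would equal $r_k/\|X\|^2$. Suppose only that $c_{jk}\le2r/\|X\|^2$ whenever $k\ge j+\xi$, so that the integer $\xi$ acts as a correlation length. Then

$$\rho_X(Z)^2\le4\xi\max_k\gamma_k^2+8r\,\|N\|^2/\|X\|^2. \tag{6}$$

In that regime the ratios need not shrink as $d$ grows, and $\|N\|$ may be much larger than $\sigma$.

## 4 Riemannian Hessian and global optimality

Let $f\colon\mathcal H_d\to\mathbb R$ have Euclidean gradient $\partial f$. Its Riemannian gradient on $\mathcal M_{\mathbf r}$ is $\operatorname{grad}f(X)=\mathcal P_X\partial f(X)$. If $f$ is smooth, its Riemannian Hessian is [2, 21]

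$$\operatorname{Hess}f(X)[V]=\mathcal P_X\partial^2f(X)[V]+W_NV,\qquad W_NV:=\mathcal P_X(\mathrm D_V\mathcal P_X)N,$$

where $N$ is the normal component of $\partial f(X)$. Our first result bounds the correction term $W_N$, including all of its cross terms. Proofs for this section are in Appendices B and C.

**Theorem 1.** *Let $X\in\mathcal M_{\mathbf r}$ and let $N$ be normal at $X$. Then*

$$|\langle N,Y-X\rangle|\le\tfrac12\rho_X(N)\,\|Y-X\|^2\qquad\text{for all }Y\in\mathcal M_{\le\mathbf r}. \tag{7}$$

*In particular, $\|W_N\|_{\rm op}\le\rho_X(N)\le w(\gamma)$. For every $\gamma\in(0,\infty)^{d-1}$, there are $X$ and $N$ with gap ratios $\gamma$ and $\|W_N\|_{\rm op}=w(\gamma)$.*

Together with (5), this gives

$$\|(I-\mathcal P_X)(Y-X)\|\le\sqrt{\tfrac{d-1}{2d}}\ \frac{\|Y-X\|^2}{\sigma}.$$

The constant is optimal for each $d$ (take $\gamma_k=\sqrt k$, so that $w_k=k$), and it stays below $1/\sqrt2$.

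From now on, $f$ is differentiable and 1-strongly convex; a $\mu$-strongly convex cost is first divided by $\mu$. We relax the nested projectors $L_k$ to symmetric operators $Q_k$ on $\mathcal H_k$:

$$\begin{aligned}\min_{Z,\theta,Q}\quad&F(Z,\theta):=f(Z)+\tfrac12\big(\theta-\|Z\|^2\big)\\ \text{s.t.}\quad&I\succeq Q_1\succeq\dots\succeq Q_{d-1},\qquad\operatorname{tr}Q_k\le r_k,\qquad\begin{pmatrix}Q_{d-1}&Z\\Z^\top&\theta\end{pmatrix}\succeq0 .\end{aligned} \tag{8}$$

Here $Z$ is viewed as a vector of $\mathcal H_d$. This problem is convex. Each $Y\in\mathcal M_{\le\mathbf r}$ gives a feasible point of value $f(Y)$: take $Z=Y$, $\theta=\|Y\|^2$, and the column projectors of $Y$.

**Theorem 2.** *Let $X\in\mathcal M_{\mathbf r}$ satisfy $\rho:=\rho_X(\partial f(X))<1$. Every feasible point of (8) obeys*

$$F(Z,\theta)\ge f(X)+\langle\operatorname{grad}f(X),Z-X\rangle+\frac{1-\rho}2\|Z-X\|^2. \tag{9}$$

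*Consequently,*

$$f(X)-\min_{\mathcal M_{\le\mathbf r}}f\le\frac{\|\operatorname{grad}f(X)\|^2}{2(1-\rho)}. \tag{10}$$

*If $X$ is critical, then it is the unique minimizer of $f$ on $\mathcal M_{\le\mathbf r}$, and every solution of (8) has $Z=X$.*

Inequality (10) can be evaluated at any iterate of any solver, so it is a stopping rule with a global guarantee. For smooth $f$, we also have $\operatorname{Hess}f(X)\succeq(1-\rho)I$. The local convergence theory of Riemannian trust regions [1] therefore applies at such a minimizer.

It remains to find the minimizer. We say that $f$ has a *TT oracle* if, from TT cores of $Z$, one can compute $f(Z)$ and TT cores of $\partial f(Z)$ in polynomial time. Examples are the approximation of a tensor given in TT format, positive definite linear systems with operator and right-hand side in TT format, and tensor completion with a ridge penalty. We count arithmetic operations, and we charge polynomial cost for the spectral decomposition of an explicit matrix.

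**Theorem 3.** *Let $f$ be 1-strongly convex, with a $\kappa$-Lipschitz gradient and a TT oracle. Suppose that $f$ has a critical point $X\in\mathcal M_{\mathbf r}$ with $\rho_X(\partial f(X))\le1-\alpha$, where $\alpha>0$. A deterministic algorithm, given $\mathbf r,\kappa,\alpha$ and $\varepsilon\in(0,1)$, returns $Y\in\mathcal M_{\le\mathbf r}$ with*

$$\|Y-X\|\le\varepsilon\,\|\partial f(0)\|$$

*in time polynomial in $d$, $n$, $r$, $\kappa$, $1/\alpha$, $1/\varepsilon$ and the size of the data defining $f$.*

## 5 Complexity threshold for tensor approximation

We now specialize to $f(Z)=\frac12\|T-Z\|^2$. For this cost, the hypothesis of Theorem 3 follows from a condition on $T$ alone.

**Corollary 4.** *Let $s=\min_k\sigma_{r_k}(T^{<k>})>0$. If $\operatorname{dist}(T,\mathcal M_{\le\mathbf r})\le s/\sqrt3$, then $T$ has a unique best approximation in $\mathcal M_{\le\mathbf r}$. It can be computed to accuracy $\varepsilon\|T\|$ in time polynomial in $1/\varepsilon$ and the size of the TT cores of $T$.*

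To locate the exact frontier, fix $d$ and $\gamma^\circ\in(0,\infty)^{d-1}$, and consider the following problem.

> $\mathrm{BEST}(\gamma^\circ)$. The input is a rational tensor $T$ of order $d$ and a rank vector $\mathbf r$. It is promised that every best approximation $X$ of $T$ in $\mathcal M_{\le\mathbf r}$ lies in $\mathcal M_{\mathbf r}$, and that the gap ratios of $T-X$ at $X$ are at most $\gamma^\circ$. Find a tensor within distance $\|T\|/n$ of a best approximation.

**Theorem 5.** *Let $d\ge3$ and $\gamma^\circ\in(0,\infty)^{d-1}$. If $w(\gamma^\circ)<1$, then $\mathrm{BEST}(\gamma^\circ)$ is solvable in polynomial time. If $w(\gamma^\circ)>1$, then it is NP-hard.*

The proof is in Appendix D. For this cost, the Hessian is $I+W_N$. By Theorem 1, hardness thus begins exactly where the gap ratios stop forcing the Hessian to be positive definite. Unless P = NP, no other relaxation or algorithm moves this frontier.

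The results have limits. The threshold concerns the worst case over instances with given ratios, and we do not treat the boundary $w=1$. Unregularized tensor completion is not strongly convex, so it is not covered. Finally, the polynomial in Theorem 3 has a large degree. In practice, we would run the trust-region method of [21] and check its output with (10).

## References

[1] P.-A. Absil, C. G. Baker, K. A. Gallivan. Trust-region methods on Riemannian manifolds. *Found. Comput. Math.* 7, 2007.

[2] P.-A. Absil, R. Mahony, J. Trumpf. An extrinsic look at the Riemannian Hessian. *Geometric Science of Information*, 2013.

[3] N. Amsel et al. Linear systems and eigenvalue problems: open questions from a Simons workshop. arXiv:2602.05394.

[4] M. Bachmayr, H. Eisenmann, A. Uschmajew. Dynamical low-rank tensor approximations to high-dimensional parabolic problems: existence and convergence of spatial discretizations. arXiv:2308.16720.

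[5] A. Bakshi, J. Bostanci, W. Kretschmer, Z. Landau, J. Li, A. Liu, R. O'Donnell, E. Tang. Learning the closest product state. arXiv:2411.04283.

[6] D. Bertsimas, R. Cory-Wright, J. Pauphilet. A new perspective on low-rank optimization. *Math. Program.* 202, 2023.

[7] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[8] P. Breiding, S. Eggleston. Reach of Segre–Veronese manifolds. arXiv:2307.04224.

[9] S. Budzinskiy, N. Zamarashkin. Tensor train completion: local recovery guarantees via Riemannian optimization. arXiv:2110.03975.

[10] C. Cedillo Vayson de Pradenne, J. Cotler. Proper agnostic learning of matrix product states and tree tensor networks. arXiv:2609.30148.

[11] D. Cifuentes, S. Agarwal, P. A. Parrilo, R. R. Thomas. On the local stability of semidefinite relaxations. *Math. Program.* 193, 2022.

[12] C. Grussler, A. Rantzer, P. Giselsson. Low-rank optimization with convex constraints. *IEEE Trans. Automat. Control* 63, 2018.

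[13] C. J. Hillar, L.-H. Lim. Most tensor problems are NP-hard. *J. ACM* 60, 2013.

[14] M. Imaizumi, T. Maehara, K. Hayashi. On tensor train rank minimization: statistical efficiency and scalable algorithm. arXiv:1708.00132.

[15] S. Kuriki, A. Takemura. Tail probabilities of the maxima of multilinear forms and their applications. *Ann. Statist.* 29, 2001.

[16] Z. Landau, U. Vazirani, T. Vidick. A polynomial time algorithm for the ground state of one-dimensional gapped local Hamiltonians. *Nature Physics* 11, 2015.

[17] C. Lubich, T. Rohwedder, R. Schneider, B. Vandereycken. Dynamical approximation by hierarchical Tucker and tensor-train tensors. *SIAM J. Matrix Anal. Appl.* 34, 2013.

[18] I. V. Oseledets. Tensor-train decomposition. *SIAM J. Sci. Comput.* 33, 2011.

[19] M. L. Overton, R. S. Womersley. On the sum of the largest eigenvalues of a symmetric matrix. *SIAM J. Matrix Anal. Appl.* 13, 1992.

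[20] B. T. Polyak. A general method of solving extremum problems. *Soviet Math. Dokl.* 8, 1967.

[21] M. Psenka, N. Boumal. Second-order optimization for tensors with fixed tensor-train rank. arXiv:2011.13395.

[22] A. Sly. Computational transition at the uniqueness threshold. *FOCS*, 2010.

## Appendix A. Proofs for the gap ratios

### A.1 Preliminary definitions

A *chain* is a sequence of symmetric operators $Q_k$ on $\mathcal H_k$ with $I=Q_0\succeq Q_1\succeq\dots\succeq Q_{d-1}\succeq0$. A *flag* is a chain of orthogonal projectors. For $Q\succeq0$, we write $\|A\|_Q^2=\langle A,QA\rangle$.

Fix $X\in\mathcal M_{\mathbf r}$ and a normal vector $N$, split as in (2). Let $N_{<k}=N_1+\dots+N_{k-1}$, and let $E_k$ be the projector onto the column space of $N_k^{<k>}$. The *excess* of a chain at level $k$ is

$$\zeta_k=\operatorname{tr}\big(Q_k(L_k+E_k)\big)-r_k .$$

**Lemma 6.** *For $1\le j\le k\le d-1$, the following hold.*

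1. *$\langle uX+N_{<k},QN_k\rangle=0$ for every $u\in\mathbb R$ and every operator $Q$ on $\mathcal H_k$.*
2. *$L_k+E_k$ is a projector of rank at most $2nr$. In particular, $\zeta_k\le\operatorname{tr}Q_k-r_k$.*
3. *$L_kR_kN=0$.*
4. *$\|X\|^{-2}\le c_{jk}\le\sigma_k^{-2}$.*

*Proof.* By (2) and nestedness, $R_k$ fixes $X$ and each $N_i$ with $i<k$, and it annihilates each $N_i$ with $i\ge k$. It commutes with every operator on $\mathcal H_k$. This gives item 1.

Next, $L_kN_k=0$, so $L_kE_k=0$. Since $R_{k+1}N_k=N_k$, the matrix $N_k^{<k>}$ has rank at most $nr$. This gives item 2. For item 3, note that $R_kN=N_{<k}$, and $L_kN_i=L_kL_iN_i=0$ for $i<k$.

For item 4, we have $L_k\preceq\sigma_k^{-2}G_k$, and the partial trace of $G_k$ is $G_j$. This gives the upper bound. Taking traces in the definition of $c_{jk}$ gives $r_k\le c_{jk}\|X\|^2$. ∎

### A.2 Proofs of (5) and (6)

Suppose first that all $\gamma_k$ are positive, and take $u_k=w_k$ in (4). By Lemma 6 and (3),

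$$c_{jk}\lambda_k/u_k\le\gamma_k^2/w_k=w_k-w_{k-1}.$$

The sums telescope, so $\rho_X(Z)\le w(\gamma)$. If some ratios vanish, run the same argument with $w_k$ computed from slightly larger ratios, and pass to the limit.

By (3), $2\gamma_k^2=w_k^2-w_{k-1}^2+(w_k-w_{k-1})^2$. Summing and using Cauchy–Schwarz gives $2\|\gamma\|_2^2\ge w^2+w^2/(d-1)$. Since $\sum\lambda_k\le\sum\|N_k\|^2=\|N\|^2$, we obtain (5).

For (6), let $\beta=\max_j\sum_{k\ge j}c_{jk}\lambda_k$. Constant weights $u_k=u$ give $\rho_X(Z)\le\inf_{u>0}(u+\beta/u)=2\sqrt\beta$. Splitting each sum at $k=j+\xi$ gives $\beta\le\xi\max_k\gamma_k^2+2r\|N\|^2/\|X\|^2$. ∎

## Appendix B. Proofs for the correction term

### B.1 An inequality along the train

The main step restores the pieces $N_k$ one at a time, while the weight on $X$ increases.

**Lemma 7.** *Let $0=u_0<u_1\le\dots\le u_{d-1}$, and let $u_d$ be the value of the maximum in (4). Let $Q$ be a chain, and set $Q_d=Q_{d-1}$ and $D_k=Q_{k-1}-Q_k$. Then*

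$$\frac{\|u_dX+N\|_{Q_{d-1}}^2}{u_d}+\sum_{k=2}^d\delta_k\ \le\ u_d\|X\|^2+\sum_{k=1}^{d-1}\frac{\lambda_k\zeta_k}{u_k},$$

*where*

$$\delta_k=\Big(\frac1{u_{k-1}}-\frac1{u_k}\Big)\|N_{<k}\|_{Q_k}^2+\frac{\|u_{k-1}X+N_{<k}\|_{D_k}^2}{u_{k-1}}\ \ge0 .$$

*Proof.* The term $j=d$ in (4) shows that $u_d\ge u_{d-1}$, so all $\delta_k$ are nonnegative. Put $N_d=0$, $\delta_1=0$, $\phi_0=0$ and

$$\phi_k=\|u_kX+N_{<k}+N_k\|_{Q_k}^2/u_k,\qquad1\le k\le d .$$

By Lemma 6(1),

$$\phi_k=u_k\|X\|_{Q_k}^2+2\langle X,Q_kN_{<k}\rangle+\frac{\|N_{<k}\|_{Q_k}^2+\|N_k\|_{Q_k}^2}{u_k}.$$

For $k\ge2$, substituting $Q_{k-1}=Q_k+D_k$ gives

$$\phi_{k-1}=u_{k-1}\|X\|_{Q_k}^2+2\langle X,Q_kN_{<k}\rangle+\frac{\|N_{<k}\|_{Q_k}^2+\|u_{k-1}X+N_{<k}\|_{D_k}^2}{u_{k-1}}.$$

The cross terms cancel on subtraction. Hence, for $1\le k\le d$,

$$\phi_k-\phi_{k-1}+\delta_k=(u_k-u_{k-1})\|X\|_{Q_k}^2+\|N_k\|_{Q_k}^2/u_k. \tag{11}$$

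Let $a_j=\|X\|_{D_j}^2\ge0$, so that $a_d=0$ and $a_j=\operatorname{tr}(D_jG_j)$ for $j<d$. Since $I-Q_k=\sum_{j\le k}D_j$, we have $\|X\|_{Q_k}^2=\|X\|^2-\sum_{j\le k}a_j$. For $k<d$, we also have

$$\|N_k\|_{Q_k}^2\le\lambda_k\operatorname{tr}(Q_kE_k)=\lambda_k\Big(\zeta_k+\operatorname{tr}\big((I-Q_k)L_k\big)\Big)\le\lambda_k\Big(\zeta_k+\sum_{j\le k}c_{jk}a_j\Big).$$

The last step uses that $D_j\succeq0$ acts only on the first $j$ modes. Summing (11) now yields

$$\phi_d+\sum_k\delta_k\le u_d\|X\|^2+\sum_{k<d}\frac{\lambda_k\zeta_k}{u_k}-\sum_{j<d}a_j\Big(u_d-u_{j-1}-\sum_{k=j}^{d-1}\frac{c_{jk}\lambda_k}{u_k}\Big).$$

Each bracket is nonnegative by the choice of $u_d$. ∎

**Lemma 8.** *Let $Q$ be a chain whose excesses are at most $\zeta$, where $\zeta\ge0$. If $\theta\ge0$ and $ZZ^\top\preceq\theta Q_{d-1}$, then $\Delta:=\theta-2\langle X,Z\rangle+\|X\|^2$ satisfies*

$$\Delta\ge\|Z-X\|^2\qquad\text{and}\qquad|\langle N,Z\rangle|\le\tfrac12\rho_X(N)\big(\Delta+\zeta\|X\|^2\big).$$

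*Proof.* The first claim holds because $Q_{d-1}\preceq I$ forces $\|Z\|^2\le\theta$.

Take weights as in Lemma 7. Lemma 6(4) and the term $j=1$ in (4) give $\sum_k\lambda_k/u_k\le u_d\|X\|^2$. Thus $\|u_dX+N\|_{Q_{d-1}}^2\le u_d^2(1+\zeta)\|X\|^2$, and

$$\langle u_dX+N,Z\rangle\le u_d\sqrt{\theta(1+\zeta)}\,\|X\|\le\tfrac12u_d\big(\theta+(1+\zeta)\|X\|^2\big).$$

Subtract $u_d\langle X,Z\rangle$ and take the infimum over the weights. The same argument applies to $-N$. ∎

### B.2 An extremal example

Let every mode be $\mathbb R^2$, with basis $e_0,e_1$. For $A\subseteq\{1,\dots,d\}$, let $e_A$ be the basis tensor with $e_1$ in the modes of $A$ and $e_0$ elsewhere. For a symmetric matrix $J$ with zero diagonal, define

$$S(J)=e_\emptyset+\sum_{i<j}J_{ij}e_{\{i,j\}} .$$

At $X=e_\emptyset$, the tensor $N=S(J)-X$ is normal to the rank-one manifold, and $N_k=\sum_{i\le k}J_{i,k+1}e_{\{i,k+1\}}$. Its $k$th gap ratio is the Euclidean norm of $(J_{i,k+1})_{i\le k}$.

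Given $\gamma\in(0,\infty)^{d-1}$, we build $J^\gamma$ column by column. Start with $v^{(1)}=1\in\mathbb R$. Set $(J^\gamma_{i,k+1})_{i\le k}=\gamma_kv^{(k)}$, and let $v^{(k+1)}$ be the unit vector proportional to $(w_kv^{(k)},\gamma_k)$. By induction and (3), $v^{(k)}$ is a positive eigenvector of the leading $k\times k$ block of $J^\gamma$, with eigenvalue $w_{k-1}$. So $J^\gamma$ has positive off-diagonal entries and eigenvalue $w(\gamma)$, and $N$ has gap ratios $\gamma$.

### B.3 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Apply Lemma 8 with $Z=Y$, $\theta=\|Y\|^2$, $\zeta=0$, and the flag of column projectors of $Y$. Since $\langle N,X\rangle=0$, this is (7).

Let $c$ be a smooth curve on $\mathcal M_{\mathbf r}$ with $c(0)=X$ and $c'(0)=V$. Differentiating $c'=\mathcal P_cc'$ gives $\langle N,c''(0)\rangle=\langle V,W_NV\rangle$. Take $Y=c(t)$ in (7) and let $t\to0$. We get $|\langle V,W_NV\rangle|\le\rho_X(N)\|V\|^2$, which bounds the symmetric operator $W_N$.

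For sharpness, use the example above with $v=v^{(d)}$ and $c(t)=\bigotimes_i(e_0+tv_ie_1)$. Then $\|c'(0)\|=1$ and $\langle N,c''(0)\rangle=v^\top J^\gamma v=w(\gamma)$. ∎

*Proof of Theorem 2.* Write $\partial f(X)=\operatorname{grad}f(X)+N$. Strong convexity gives

$$F(Z,\theta)\ge f(X)+\langle\operatorname{grad}f(X),Z-X\rangle+\langle N,Z\rangle+\Delta/2 .$$

A feasible point of (8) satisfies the hypotheses of Lemma 8 with $\zeta=0$. The last two terms therefore add up to at least $(1-\rho)\Delta/2\ge(1-\rho)\|Z-X\|^2/2$, which proves (9). Minimizing the right side of (9) over $Z$ gives (10). The last claim follows from (9), since $X$ itself gives a feasible point of value $f(X)$. ∎

## Appendix C. Computational complexity analysis

We apply a switching subgradient method [20] to (8), and we show that its iterates stay in nested subspaces of polynomial dimension. Convex programs on growing subspaces were used for one-dimensional ground states in [16].

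### C.1 The algorithm

Since $X$ is critical and is itself a tangent vector, $\langle\partial f(X),X\rangle=0$. Strong convexity then gives $\|X\|\le\|\partial f(0)\|$. Replacing $f$ by $f(s\,\cdot)/s^2$ with $s=\|\partial f(0)\|$ changes neither $\kappa$ nor $\rho$. We may therefore assume $\|\partial f(0)\|=1$ and $\|X\|\le1$.

The function $g=f-\frac12\|\cdot\|^2$ is convex, with a $(\kappa-1)$-Lipschitz gradient. In particular, $\|\partial g\|\le\kappa$ on the unit ball.

Collect the variables in $x=(Z,\theta,Q_1,\dots,Q_{d-1})$. We use the Euclidean norm in which $Q_k$ is measured by its Frobenius norm on $\mathcal H_k$. Let

$$\mathcal K=\{x:\ \|Z\|\le1,\quad0\le\theta\le1,\quad0\preceq Q_k\preceq I,\quad\operatorname{tr}Q_k\le r_k\}.$$

Let $C_k(x)=Q_{k-1}-Q_k$ for $2\le k<d$, and let $C_d(x)$ be the block matrix in (8). The point $x^*=(X,\|X\|^2,L_1,\dots,L_{d-1})$ lies in $\mathcal K$, satisfies every $C_k(x^*)\succeq0$, and has $\|x^*\|^2\le2dr$.

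**Algorithm 1.** Given $\eta\in(0,1/d]$, start from $x=0$ and repeat the following $\lceil8dr/\eta^2\rceil$ times.

1. Record the TT-SVD of $Z$ with ranks $\mathbf r$ as a candidate.
2. Choose a linear functional $\ell$.
   - (a) If some $C_k(x)$ has a unit eigenvector $v$ with eigenvalue below $-\eta$, let $\ell(x')=-\langle v,C_k(x')v\rangle$.
   - (b) Otherwise, let $\tilde Z$ be the TT-SVD of $Z$ with all target ranks $\lceil r/\eta\rceil$, and let $\ell(x')=\big(\langle\partial g(\tilde Z),Z'\rangle+\theta'/2\big)/\kappa$.
3. Replace $x$ by the projection of $x-\frac\eta4\nabla\ell$ onto $\mathcal K$.

Return the candidate with the smallest value of $f$.

### C.2 Correctness

We always have $\|\nabla\ell\|\le2$. In case (a), this holds because a partial trace of $yy^\top$ has Frobenius norm at most $\|y\|^2$.

Whenever $\ell(x)-\ell(x^*)>\eta$, the update lowers $\|x-x^*\|^2$ by more than $\eta^2/4$. This cannot happen at every iteration. Fix one with

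$$\ell(x)-\ell(x^*)\le\eta. \tag{12}$$

It is of type (b), because type (a) has $\ell(x)>\eta$ and $\ell(x^*)\le0$. Hence $C_k(x)\succeq-\eta I$ for all $k$. Define

$$\hat Q_k=\frac{Q_k+(d-k)\eta I}{1+d\eta},\qquad\hat\theta=(\theta+\eta)(1+d\eta).$$

Then $\hat Q$ is a chain, $ZZ^\top\preceq\hat\theta\hat Q_{d-1}$, and $\hat\theta-\theta\le2d\eta$. The traces of the $\hat Q_k$ may be exponentially large. By Lemma 6(2), however, their excesses are at most $\zeta=2dnr\eta$.

We first bound the rounding error. Let $\Pi$ be the spectral projector of $Q_k$ for eigenvalues at most $\eta$. Then $I-\Pi$ has rank at most $r/\eta$, and

$$\|\Pi Z\|^4=\langle\Pi Z,Z\rangle^2\le\hat\theta\,\|\Pi Z\|_{\hat Q_k}^2\le2d\eta\,\|\Pi Z\|^2 .$$

By (1), $\|Z-\tilde Z\|\le d\sqrt{2\eta}$.

Let $N=\partial f(X)$, so that $\partial g(X)=N-X$. Since $\partial g$ is Lipschitz and monotone, (12) implies

$$\langle N-X,Z-X\rangle+\tfrac12\big(\theta-\|X\|^2\big)\le\kappa\eta+2\kappa\|Z-\tilde Z\| .$$

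With $\Delta=\hat\theta-2\langle X,Z\rangle+\|X\|^2$, the left side equals $\langle N,Z\rangle+\Delta/2-(\hat\theta-\theta)/2$. Lemma 8 therefore gives

$$\alpha\|Z-X\|^2\le2\kappa\eta+4\kappa d\sqrt{2\eta}+2d\eta+2dnr\eta\le12\,\kappa dnr\sqrt\eta .$$

By (1), the candidate recorded at this iteration is within $2\sqrt d\,\|Z-X\|$ of $X$. Also, $f$ is $2\kappa$-Lipschitz on the unit ball. By Theorem 2, the returned tensor $Y$ satisfies

$$\tfrac\alpha2\|Y-X\|^2\le f(Y)-f(X)\le4\kappa\sqrt d\,\|Z-X\| .$$

The choice $\sqrt\eta=\alpha^3\varepsilon^4/(768\,\kappa^3d^2nr)$ gives $\|Y-X\|\le\varepsilon$.

### C.3 Cost of an iteration

We maintain subspaces $\mathcal S_k\subseteq\mathcal S_{k-1}\otimes\mathbb R^{n_k}$, with $\mathcal S_0=\mathbb R$, such that

$$\operatorname{range}Q_k\subseteq\mathcal S_k,\qquad Z\in\mathcal S_{d-1}\otimes\mathbb R^{n_d}.$$

Their orthonormal bases are stored as left-orthogonal TT cores, and $Q_k$ and $Z$ are stored in these bases. Initially, $\mathcal S_k=\{0\}$ for $k\ge1$.

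The operator $C_k(x)$ vanishes on the orthogonal complement of $\mathcal S_{k-1}\otimes\mathbb R^{n_k}$, where one scalar coordinate is appended if $k=d$. So step 2(a) is an eigenvalue problem on that space, and $v$ lies in it. The partial trace that updates $Q_{k-1}$ is then supported in $\mathcal S_{k-1}$. If $k<d$, we add $v$ to $\mathcal S_k$, which preserves nestedness. If $k=d$, no enlargement is needed.

In step 2(b), we add the column space of $\partial g(\tilde Z)^{<k>}$ to $\mathcal S_k$ for each $k$. A sum of two nested families is nested, and a QR sweep updates the cores. The oracle is only called at ranks up to $\lceil r/\eta\rceil$. The number of added dimensions is therefore bounded by one polynomial, the same at all iterations.

The projection onto $\mathcal K$ rescales $Z$ and clips $\theta$. It maps each eigenvalue $t$ of $Q_k$ to $\min\{1,\max\{0,t-\tau_k\}\}$, for some $\tau_k\ge0$. Zero eigenvalues stay zero, so the subspaces need no change.

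Thus the dimensions grow additively over polynomially many iterations. This proves Theorem 3. ∎

*Proof of Corollary 4.* Let $X$ be a best approximation, $N=T-X$ and $\delta=\|N\|$. Since $\delta<s$, we have $X\in\mathcal M_{\mathbf r}$, so $N$ is normal at $X$.

Delete the smallest singular triple of $X^{<k>}$. The deleted term is orthogonal to $N$ by Lemma 6(3). So $T^{<k>}$ is within $\sqrt{\delta^2+\sigma_k^2}$ of a matrix of rank $r_k-1$, and $s^2\le\delta^2+\sigma_k^2$.

Hence $\sigma^2\ge2\delta^2$, and (5) gives $\rho_X(N)\le\sqrt{1-1/d}$. Theorems 2 and 3 apply with $\kappa=1$ and $\alpha=1/(2d)$. ∎

## Appendix D. Proofs for the complexity threshold

If $w(\gamma^\circ)<1$, Theorem 3 applies with $\alpha=1-w(\gamma^\circ)$ and $\varepsilon=1/n$. The conclusion also holds in the bit model. Indeed, for fixed $d$, problem (8) is a semidefinite program of polynomial size. We may add the bound $\theta\le1+\|T\|^2$, and small multiples of the identity give an explicit interior point. The ellipsoid method then solves it, and (9) bounds the distance to $X$.

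Assume from now on that $w(\gamma^\circ)>1$. We reduce from Max-Cut, following a pattern known from spin systems [22]. Just past the threshold, a fixed gadget has two optimal states, and weakly coupled copies of it encode a cut. All constants below depend only on $d$ and $\gamma^\circ$.

### D.1 A gadget with two best approximations

For $S\in(\mathbb R^2)^{\otimes d}$, weights $\mu_k>0$ and a flag $q$, let

$$\operatorname{val}(q)=\|q_{d-1}S\|^2-\sum_{k=1}^{d-1}\mu_k\operatorname{rank}q_k .$$

Call $q$ *simple* if all $q_k$ have rank one. Maximizing $\operatorname{val}$ over simple flags is the same as finding a best rank-one approximation $q_{d-1}S$. The flags with a given list of ranks form a compact set, and there are finitely many such lists.

**Lemma 9.** *There are a rational tensor $S$ and weights $\mu_k>0$ for which $\operatorname{val}$ has exactly two maximizers $q^\pm$, both simple. The tensors $x^\pm=q^\pm_{d-1}S$ are positive multiples of $\bigotimes_i(e_0\pm t_ie_1)$, with all $t_i>0$. The gap ratios of $S-x^\pm$ at $x^\pm$ are strictly below $\gamma^\circ$.*

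*Proof.* Let $\bar\gamma=\gamma^\circ/w(\gamma^\circ)$, so that $w(\bar\gamma)=1$ and $\bar\gamma<\gamma^\circ$. Begin with $S=S(J^{\bar\gamma})=X+N$ from Section B.2. Take $\mu_k=w_k-w_{k-1}$; these weights sum to one. Lemma 7, with $u_k=w_k$ and $u_d=1$, reads

$$\|q_{d-1}S\|^2+\sum_k\delta_k\le\sum_k\mu_k\operatorname{tr}\big(q_k(L_k+E_k)\big).$$

Thus $\operatorname{val}(q)\le0$. Equality requires $\delta_2=0$ and $q_k\preceq L_k+E_k$ for all $k$.

Suppose equality holds. Since $d\ge3$ and $w_1<w_2$, the condition $\delta_2=0$ says that

$$q_2N_1=0\qquad\text{and}\qquad(q_1-q_2)(w_1X+N_1)=0 .$$

Pair the second equation with $N_1$ and use Lemma 6(1). This gives $q_1N_1=0$, that is, $q_1e_1=0$. So every vector in the range of $q_k$ has $e_0$ as its first factor.

The range of $L_k+E_k$ is spanned by $e_\emptyset$ and $\sum_{i\le k}v^{(k)}_ie_{\{i\}}$, and $v_1^{(k)}>0$. Hence $q_k\in\{0,L_k\}$. If $q_{d-1}\ne0$, then $q=L$ by nestedness. If $q_{d-1}=0$, then $\operatorname{val}(q)=0$ forces $q=0$. So $L$ and $0$ are the only maximizers.

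Now decrease the weights slightly, and fix them. By compactness, $L$ becomes the unique maximizer. Consequently, for $S=S(J)$ with $J$ close to $J^{\bar\gamma}$, all maximizers are simple and close to $L$. The associated tensors $x$ are close to $e_\emptyset$, and their gap ratios are below $\gamma^\circ$ by continuity. They are positive multiples of $\bigotimes_i(e_0+t_ie_1)$, where $t$ ranges over the maximizers in $[-1,1]^d$ of

$$h_J(t)=\frac{1+\sum_{i<j}J_{ij}t_it_j}{\pi(t)},\qquad\pi(t)=\prod_i\sqrt{1+t_i^2}.$$

The function $\bar h(J)=\max_th_J(t)$ is semialgebraic, so it is differentiable on a dense open set [7]. We may therefore choose a rational $J$ near $J^{\bar\gamma}$ at which $\bar h$ is differentiable, all off-diagonal entries are positive, and $\lambda_{\max}(J)>1$.

Let $t$ be a maximizer. Since $h_J(t)=1+\frac12t^\top(J-I)t+O(\|t\|^4)$, we have $t\ne0$. No two entries of $t$ have opposite signs, as taking absolute values would increase $h_J$. So, up to a global sign, $t\ge0$. No entry vanishes, because the corresponding partial derivative would be positive.

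Finally, differentiability gives $t_it_j/\pi(t)=\partial\bar h/\partial J_{ij}$ for every maximizer. These numbers and $\bar h(J)$ determine $1/\pi(t)$, hence all products $t_it_j$ with $i\ne j$. As $d\ge3$, they determine $t$ up to sign. ∎

Write $\nu=\|x^\pm\|^2\ge1$ and $\operatorname{val}^*=\nu-\sum_k\mu_k$. We use the Łojasiewicz inequality [7, §2.6]: if $a,b$ are continuous semialgebraic functions on a compact semialgebraic set and $b$ vanishes wherever $a$ does, then $|b|\le C|a|^c$ for some $C,c>0$. It provides $c\in(0,\frac12]$ such that

$$\min_\pm\|q_{d-1}S-x^\pm\|\le C\big(\operatorname{val}^*-\operatorname{val}(q)\big)^c\qquad\text{for all flags }q. \tag{13}$$

### D.2 Direct sums of gadgets

Let $T_0$ be the direct sum of $m$ copies of $S$, so that each mode has size $2m$. Take $\mathbf r=(m,\dots,m)$. For $s\in\{\pm\}^m$, let $X_s=\bigoplus_ax^{s_a}$. Then $\|T_0-X_s\|^2=\|T_0\|^2-m\nu$.

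**Lemma 10.** *There is $\beta>0$ with the following property. If $Y\in\mathcal M_{\le\mathbf r}$ and $\|T_0-Y\|^2\le\|T_0\|^2-m\nu+\tau$ with $0\le\tau\le\beta$, then $\|Y-X_s\|=O(\sqrt m\,\tau^c)$ for some $s$. In particular, the $X_s$ are exactly the best approximations of $T_0$.*

*Proof.* Choose $\beta\in(0,1)$ so that $\beta<\min_k\mu_k$ and every flag that is not simple has value below $\operatorname{val}^*-2\beta$.

Let $R_k$ be the row projectors of $Y$. We build a flag by one sweep, starting from $Q_0=I$. Given $Q_{k-1}$, put $B_k=(Q_{k-1}R_{k+1}T_0)^{<k>}$. Let $Q_k\preceq Q_{k-1}$ be the spectral projector of $B_kB_k^\top$ for eigenvalues above $\mu_k$.

The summands of $T_0$ are orthogonal in mode $k+1$, and neither $Q_{k-1}$ nor $R_{k+1}$ acts on that mode. By induction, $B_kB_k^\top$ is block diagonal, with one block per gadget. So $Q_k=\bigoplus_aq_k^a$ for flags $q^a$.

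Let $Y_k=Q_{k-1}R_kT_0$ for $1\le k\le d$. Then $Y_k^{<k>}=B_kR_k$ and $Y_{k+1}^{<k>}=Q_kB_k$. As $R_k$ has rank at most $m$, the number $\|Y_k\|^2$ is at most the sum of the $m$ largest eigenvalues of $B_kB_k^\top$. Therefore

$$\epsilon_k:=\|Y_{k+1}\|^2-\|Y_k\|^2-\mu_k(\operatorname{rank}Q_k-m)\ge0 .$$

Since $R_1Y=Y$, we also have $\|T_0-Y\|^2=\|T_0\|^2-\|Y_1\|^2+\|Y-Y_1\|^2$. Adding these relations and using the hypothesis gives

$$\|Y-Y_1\|^2+\sum_{k=1}^{d-1}\epsilon_k+\sum_{a=1}^m\big(\operatorname{val}^*-\operatorname{val}(q^a)\big)\le\tau. \tag{14}$$

So every $q^a$ is simple, and every $Q_k$ with $k\ge1$ has rank $m$.

We claim that $B_kB_k^\top$ has no eigenvalue within $\beta$ of $\mu_k$. Otherwise, choose a corresponding eigenvector inside one block. Its eigenvalue is positive, so it lies in the range of $Q_{k-1}$. Add it to the range of $Q_k$ if it is absent, remove it if it is present, and continue the sweep as before. This lowers $\epsilon_k$ by at most $\beta$. By (14), all the new flags have value at least $\operatorname{val}^*-2\beta$. One of them is not simple, which is a contradiction.

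Thus $Y_{k+1}^{<k>}$ is a truncated SVD of $B_k$, with gap ratio at most $\chi=\max_k\sqrt{(\mu_k-\beta)/(\mu_k+\beta)}<1$. Theorem 2 for matrices gives

$$(1-\chi)\|Y_k-Y_{k+1}\|^2\le\|B_k-Y_k^{<k>}\|^2-\|B_k-Y_{k+1}^{<k>}\|^2=\epsilon_k .$$

By (14), $\|Y-Y_d\|=O(\sqrt\tau)$. Finally, $Y_d=\bigoplus_aq^a_{d-1}S$, so (13) and (14) finish the proof. ∎

### D.3 The reduction

Take a graph with vertices $1,\dots,m$ and edge set $\mathcal E$. By adding isolated vertices, we may assume that $m$ is large. For each edge $ab$ with $a<b$, append two basis vectors $y_{ab}^\pm$ to the second mode. With superscripts indicating the gadget, define

$$H=\sum_{ab\in\mathcal E}\ \sum_\pm\ (e_0\pm e_1)^{(a)}\otimes y_{ab}^\pm\otimes(e_0\mp e_1)^{(b)}\otimes\big(e_0^{(b)}\big)^{\otimes(d-3)} .$$

The instance is $T=T_0+\eta H$, where $\eta=m^{-K}$ for a large fixed integer $K$. It has polynomial size, $\|H\|^2=8|\mathcal E|$, and $\|T\|=O(\sqrt m)$.

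For $Y\in\mathcal M_{\le\mathbf r}$, let $\Pi_Y=L_1R_2$, formed from the projectors of $Y$. The range of $\Pi_Y$ contains $Y$ and is contained in $\mathcal M_{\le\mathbf r}$. Since $\Pi_Y$ does not act on the second mode,

$$\|\Pi_YT\|^2=\|\Pi_YT_0\|^2+\eta^2\|\Pi_YH\|^2 .$$

By Lemma 10, $\|\Pi_YT_0\|^2\le m\nu$, with equality for $Y=X_s$. The edge $ab$ contributes to $\|\Pi_{X_s}H\|^2$ the amount

$$\frac{\sum_\pm(1\pm s_at_1)^2(1\mp s_bt_3)^2}{\prod_{i\ne2}(1+t_i^2)}=\frac{2(1+t_1^2)(1+t_3^2)-8s_as_bt_1t_3}{\prod_{i\ne2}(1+t_i^2)} .$$

Hence $\|\Pi_{X_s}H\|^2=c_0|\mathcal E|+c_1\operatorname{cut}(s)$, with constants $c_0$ and $c_1>0$.

Let $Y$ be any best approximation of $T$. Then $Y=\Pi_YT$, and $\|\Pi_YT\|\ge\|\Pi_{X_s}T\|$ for all $s$. It follows that

$$\|\Pi_YH\|^2\ge\max_s\|\Pi_{X_s}H\|^2,\qquad\|\Pi_YT_0\|^2\ge m\nu-\eta^2\|H\|^2. \tag{15}$$

Apply Lemma 10 to $\Pi_YT_0$ with $\tau=\eta^2\|H\|^2$, and note that $\|Y-\Pi_YT_0\|\le\eta\|H\|$. For $K$ large enough, we obtain $s$ with $\|Y-X_s\|\le m^{-3}$.

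Each flattening of $X_s$ has $m$ nonzero singular values, all equal to $\sqrt\nu\ge1$. Thus $Y\in\mathcal M_{\mathbf r}$, and its singular values are within $m^{-3}$ of those of $X_s$. For matrices $A,B$ of equal rank, the column projectors differ in operator norm by at most $\|A-B\|/\sigma_{\min}(A)$, where $\sigma_{\min}$ is the least positive singular value. So the projectors $L_k,R_k$ of $Y$ are within $m^{-3}$ of those of $X_s$. We draw three conclusions.

1. The gap ratios of $T-Y$ at $Y$ differ by $o(1)$ from those of $T_0-X_s$ at $X_s$. The latter are maxima over the blocks, so by Lemma 9 they lie below $\gamma^\circ$ by a fixed margin. The instance satisfies the promise.
2. We have $\|\Pi_YH\|^2=\|\Pi_{X_s}H\|^2+O(1/m)$. By (15), $s$ is a maximum cut.
3. In block $a$, the entry of $X_s$ at $e_{\{1\}}$ is $s_a$ times a positive constant. Since $\|T\|/n=O(m^{-1/2})$, any tensor within $\|T\|/n$ of $Y$ reveals $s$ through the signs of these entries.

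A solution of $\mathrm{BEST}(\gamma^\circ)$ therefore yields a maximum cut. This completes the proof of Theorem 5. ∎
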